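\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,total={6.5in,8.8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M_h}
\newcommand{\cP}{\mathcal P_h}
\newcommand{\cV}{\mathcal V}
\newcommand{\sB}{\mathsf B}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title[Mesh-Uniform Rates for Hessian--Riemannian Flows]{Mesh-uniform convergence rates for the Hessian--Riemannian flow of time-dependent mean field games}
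\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Hessian--Riemannian flow (HRF) is a positivity-preserving solver for discretized mean field games (MFGs). Yan, Yang, and Zhang proved that it converges for time-dependent MFGs on a fixed grid, for strictly increasing local couplings and without a rate. We prove rates for the same flow that are uniform in the space and time steps. They concern the current state, with no averaging, and also hold for the implicit Euler iteration used in practice. For positive viscosity and Hamiltonians of quadratic type, the squared error at flow time $s$ is $O(1/s)$ in dimensions $d\le2$ and $O(s^{-1/2-1/d})$ for $d\ge3$. This holds for every coupling with a convex potential, and strict monotonicity is not needed. A uniform algebraic rate persists when any monotone Lipschitz nonlocal term is added, so non-potential games are covered. After a transient of length $O(h^{-d})$, the decay is exponential with a mesh-independent exponent. An example shows that the transient cannot be removed in general. For strongly increasing local couplings, we also obtain a rate that is uniform in the viscosity.
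\end{abstract}

\maketitle

\noindent\textbf{Keywords:} mean field games, monotone flows, mesh independence, last-iterate convergence, relative entropy

\section{Introduction}

In this paper, we show that the Hessian--Riemannian flow (HRF) for time-dependent mean field games (MFGs) reaches a prescribed accuracy in a flow time that stays bounded as the grid is refined. MFGs model Nash equilibria in large populations of small agents \cite{HMC,LL}. On the torus $\T^d$, the value function $u$ and the density $m$ solve a Hamilton--Jacobi--Bellman (HJB) equation and a Fokker--Planck (FP) equation,
\begin{equation}\label{eq:mfg}
\begin{cases}
-\partial_tu-\nu\Delta u+H(x,\nabla u)=f[m]&\text{in }\T^d\times(0,T),\\
\partial_tm-\nu\Delta m-\operatorname{div}\bigl(m\nabla_pH(x,\nabla u)\bigr)=0&\text{in }\T^d\times(0,T),\\
m(\cdot,0)=m_0,\qquad u(\cdot,T)=u_T.
\end{cases}
\end{equation}
Here $\nu\ge0$, the Hamiltonian $H$ is convex in $p$, and the coupling $f$ includes the spatial cost.

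Yan, Yang, and Zhang \cite{YYZ} discretize \eqref{eq:mfg} by finite differences and evolve the unknowns $Y=(M,U)$ in an artificial time $s$. The HJB residual drives $\log M$, and the FP residual drives $U$. Their main result \cite[Theorem~2.5]{YYZ}, written for $d=2$, states that $Y(s)$ converges to the stationary point $Y^\dagger$ of the flow, provided that this point exists and that $f$ is local and strictly increasing. The proof uses compactness on a fixed grid. It gives no rate and does not exclude that convergence becomes arbitrarily slow under refinement. As noted in \cite{YYZ}, the theorem covers neither the implicit Euler iteration nor the nonlocal couplings used in the experiments there.

The natural route to a rate would be to prove decay of the Lyapunov function of \cite{YYZ}, the Bregman divergence from $Y^\dagger$. This route fails: the divergence need not decay uniformly in the mesh at all (Proposition~\ref{prop:slow}). It can be stored in a very deep hole of the density that occupies a very small set. We therefore measure the divergence from a moving anchor, a weighted average of $Y^\dagger$ and of the past trajectory. The anchor inherits the holes of the density. It also nearly solves an FP equation, which forces these holes to be small.

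Our results are as follows.
\begin{enumerate}
\item \emph{Mesh-uniform algebraic rates.} Let $\nu>0$ and let the Hamiltonian be of quadratic type. For couplings with a convex potential, including all those of \cite[Theorem~2.5]{YYZ}, the squared error is at most $Cs^{-\min\{1,\,1/2+1/d\}}$. With a monotone non-potential term it is at most $Cs^{-\gamma}$ for some $\gamma>0$. The constants depend on the equilibrium only through a lower bound on its density and its divergence from the initial guess (Theorem~\ref{thm:main}). Both are controlled on all fine grids if \eqref{eq:mfg} has a positive classical solution (Proposition~\ref{prop:classical}).
\item \emph{Exponential convergence.} In the same setting, the Bregman divergence decays exponentially, with a mesh-independent exponent, after a time $O(h^{-d})$.
\item \emph{Vanishing viscosity.} For strongly increasing local couplings, the squared error is $O(s^{-1/2})$ uniformly in the mesh and in $\nu\ge0$ (Theorem~\ref{thm:inviscid}).
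\end{enumerate}
All three hold for the implicit Euler iteration, uniformly in its step $\tau\in(0,1]$. For the full class of Hamiltonians in \cite{YYZ}, we also extend convergence on a fixed grid to every locally Lipschitz monotone coupling (Proposition~\ref{prop:fixed}).

\subsection{Related Work on Flows and Convergence Rates for MFGs}
The relevant literature falls into three groups.

The first consists of monotone flows. They were introduced for stationary MFGs in \cite{AFG} and adapted to finite-state games in \cite{GS}. Hessian--Riemannian metrics come from convex programming \cite{ABB} and were applied to stationary MFGs in \cite{GY}. The flow studied here and its dissipation identity are due to \cite{YYZ}, which is the closest earlier work. The underlying scheme is that of \cite{AC}; see \cite{ACC,AP} for its convergence and for discrete monotonicity and entropy estimates.

The second group proves rates for other MFG solvers. Liu and Pfeiffer \cite{LP} obtain mesh-independent rates for a conditional gradient method, which requires a potential; see also \cite{NS}. Bayraktar, Ekren, Vy, and Zhang \cite{BEVZ} analyze a primal--dual Mirror-Prox method with mesh-independent steps. Their rates concern averaged iterates and bounded costs. They control the population in a Wasserstein distance under strong monotonicity, or under plain monotonicity for a class of one-dimensional diffusions. Last-iterate rates are known for finite games \cite{ABS,GBDMO}. Those of Guillou et al.\ \cite{GBDMO} require strong monotonicity, and their constants involve the smallest positive equilibrium probability, which vanishes under refinement. Theorem~\ref{thm:main} combines a last-iterate bound in strong norms, uniformity in the mesh, plain monotonicity, unbounded local couplings, and non-potential terms, in any dimension. We know of no earlier result that does so. On the other hand, the methods of \cite{BEVZ,GBDMO} are explicit, whereas an implicit Euler step is a nonlinear solve. We make no comparison of arithmetic cost.

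The third group concerns last iterates in convex minimization. Zamani and Glineur \cite{ZG} compare the iterate with a convex combination of the minimizer and of earlier iterates, and Liu and Zhou \cite{LZ} carry this device over to mirror descent. Our anchor is adapted from these works. In the present problem there is no objective function to decrease, and the skew-symmetric part of the residual is unbounded as the mesh is refined. The new steps are to control that part through the FP residual of the anchor, and to absorb the resulting error by a Poincar\'e inequality that tolerates holes.

\subsection{Organization}
Section~\ref{sec:hrf} recalls the flow and treats a fixed grid. Section~\ref{sec:rates} explains the obstacle to uniform estimates and states the rates. Section~\ref{sec:conclusion} lists what remains open. The proofs are in Appendix~\ref{app}.

\section{The HRF for Time-Dependent MFGs}\label{sec:hrf}

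\subsection{The Discrete System}
Let $\T^d_h$ be the periodic grid of step $h=1/N_h$, with $N_h\ge2$, and let $\Delta t=T/N_T$. Grid functions carry the pairing $\ip ab_h=h^d\sum_xa(x)\cdot b(x)$ and the associated norms $\|\cdot\|_{p,h}$. For $e\in\{\pm e_1,\dots,\pm e_d\}$, set
\[
(D_ey)(x):=\frac{y(x)-y(x+he)}h,\qquad Dy:=(D_ey)_e .
\]
Then $D_e^*=D_{-e}$, and the discrete Laplacian satisfies $-\Delta_h=h^{-1}\sum_eD_e=\frac12D^*D$. Let $\cP$ be the set of positive grid functions of mass one.

The unknown is $Y=(M,U)=(M_k,U_k)_{k=1}^{N_T}$, where $M_k\approx m(\cdot,k\Delta t)$ and $U_k\approx u(\cdot,(k-1)\Delta t)$. The slices $M_0\ge0$, of mass one, and $U_{N_T+1}$ are given. Compared with \cite{YYZ}, we have shifted the index of $U$ and changed the sign of the forward differences. We write $\ip ab=\Delta t\sum_{k=1}^{N_T}\ip{a_k}{b_k}_h$, with associated norms $\|\cdot\|_p$ and $\|\cdot\|=\|\cdot\|_2$.

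The conditions of \cite{YYZ} on the numerical Hamiltonian $g:\T^d\times\R^{2d}\to\R$, apart from consistency, now read as follows. We usually omit the argument $x$.

\begin{assumption}[Numerical Hamiltonian]\label{ass:g}
The map $q\mapsto g(x,q)$ is convex and nondecreasing in each coordinate, and its gradient is locally Lipschitz. Put $\sB_g(q,q'):=g(q)-g(q')-\nabla g(q')\cdot(q-q')$. If $\sB_g(Dy,Dy')=0$ at every node, then $Dy=Dy'$.
\end{assumption}

\begin{assumption}[Monotone coupling]\label{ass:f}
The map $f$ from $\cP$ to grid functions is locally Lipschitz, and $\ip{f(M)-f(M')}{M-M'}_h\ge0$ for all $M,M'\in\cP$.
\end{assumption}

These two assumptions are in force throughout. With $\alpha(U):=\nabla g(DU)\ge0$, the HJB residual $r$ and the FP residual $R$ are
\begin{align*}
r_k(Y)&:=f(M_k)-A_k(U),\qquad A_k(U):=\frac{U_k-U_{k+1}}{\Delta t}-\nu\Delta_hU_k+g(DU_k),\\
R_k(Y)&:=\frac{M_k-M_{k-1}}{\Delta t}-\nu\Delta_hM_k+D^*\bigl(M_k\,\alpha(U_k)\bigr).
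\end{align*}

\subsection{The Flow and Its Implicit Euler Discretization}
The HRF of \cite{YYZ} is
\begin{equation}\label{eq:hrf}
\dot M_k=-M_k\bigl(r_k(Y)-\ip{M_k}{r_k(Y)}_h\bigr),\qquad \dot U_k=-R_k(Y),\qquad k=1,\dots,N_T.
\end{equation}
It preserves the mass of $M_k$ and the mean of $U_k$, and it commutes with adding constants to the slices of $U$. We may therefore work in
\[
\cM:=\bigl\{Y:\ M_k\in\cP,\ \ip{U_k}1_h=0\ \text{ for }k=1,\dots,N_T\bigr\}.
\]
Let $\Pi$ subtract the mean of each slice, and set $F:=(\Pi r,R)$. A \emph{stationary point} is a zero of $F$ in $\cM$. Adding suitable constants to the slices of $U$ turns it into a solution of $r=R=0$; see \cite[Section~2.2]{YYZ}. The implicit Euler iteration with step $\tau>0$ seeks $Y^n\in\cM$ with
\begin{equation}\label{eq:euler}
\frac{M^n_k-M_k^{n-1}}\tau=-M_k^n\bigl(r_k(Y^n)-\ip{M^n_k}{r_k(Y^n)}_h\bigr),\qquad\frac{U^n-U^{n-1}}\tau=-R(Y^n).
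\end{equation}
We use the Bregman divergence and the squared error
\begin{align*}
\cD(Y',Y)&:=\KL(M'|M)+\tfrac12\|U-U'\|^2,&\KL(M'|M)&:=\ip{M'}{\log(M'/M)},\\
\Err(Y,Y')&:=[M-M']^2+\|U-U'\|^2,&[\mu]^2&:=\Delta t\textstyle\sum_k\|\mu_k\|_{1,h}^2.
\end{align*}
Pinsker's inequality reads $[M-M']^2\le2\KL(M'|M)$. Hence $\Err(Y,Y')\le2\cD(Y',Y)$.

\begin{proposition}[Convergence on a fixed grid]\label{prop:fixed}
For every initial state in $\cM$, the flow \eqref{eq:hrf} has a unique global solution in $\cM$, and so does \eqref{eq:euler} for every $\tau>0$. If a stationary point $Y^\dagger$ exists, then it is unique, $\cD(Y^\dagger,\cdot)$ is nonincreasing along both solutions, and both converge to $Y^\dagger$.
\end{proposition}

This contains \cite[Theorem~2.5]{YYZ}. From now on, a \emph{trajectory} $Y(s)$ is either a solution of \eqref{eq:hrf} or a solution of \eqref{eq:euler} with $\tau\le1$. In the second case, $s$ ranges over the multiples of $\tau$ and $Y(n\tau):=Y^n$.

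\section{Mesh-Uniform Convergence of the HRF}\label{sec:rates}

\subsection{Challenges in Obtaining Uniform Rates}
A bound on $\cD(Y^\dagger,Y)$ allows the density to be as small as $\exp(-C/(h^d\Delta t))$ at one node. Such a hole may fill very slowly, even for the simplest data.

\begin{proposition}[Slowly filling holes]\label{prop:slow}
Let $T=1$, $g(q)=\frac12|q^+|^2$, $f(M)=M$, $M_0=1$, and $U_{N_T+1}=0$, so that $Y^\dagger=(1,0)$. Suppose that $\nu>0$ and $d\ge3$, or that $\nu=0$ and $d\ge2$. Take $\Delta t=h^8$ and $s_h=h^{-1/3}$. There are solutions $Y_h$ of \eqref{eq:hrf} such that
\[
\lim_{h\to0}\cD(Y^\dagger,Y_h(0))=\lim_{h\to0}\cD(Y^\dagger,Y_h(s_h))=1,
\]
and $\Err(Y_h(s_h),Y^\dagger)\ge\frac14s_h^{-6d-24}$ for small $h$.
\end{proposition}

Here $q^\pm$ are the componentwise positive and negative parts. Thus, over initial states of bounded divergence, $\cD$ has no mesh-uniform decay in general, and $\Err$ can have at best an algebraic one. We show next that $\Err$ does have one.

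\subsection{Convergence Rates}
We need quantitative forms of Assumptions~\ref{ass:g} and~\ref{ass:f}.

\begin{assumption}[Hamiltonian of quadratic type]\label{ass:gq}
There is $L\ge1$ such that, for all $x$, $q$, and $\tilde q$,
\[
L^{-1}|q^+-\tilde q^+|\le|\nabla g(x,q)-\nabla g(x,\tilde q)|\le L|q-\tilde q|.
\]
\end{assumption}

\begin{assumption}[Structure of the coupling]\label{ass:fq}
We have $f=\nabla\Phi+f_1$, where $\Phi$ is convex and $C^1$ on $\cP$, the gradient is taken for $\ip\cdot\cdot_h$, the map $f_1$ is monotone, and $\|f_1(M)-f_1(M')\|_{\infty,h}\le\Lambda\|M-M'\|_{1,h}$.
\end{assumption}

\begin{remark}[Examples]\label{rem:ex}
Assumption~\ref{ass:gq} holds for the Godunov flux $\frac12|q^+|^2$ of $H=\frac12|p|^2$. It also holds for $\frac12c(x)|q^+|^2+\sum_e(b(x)\cdot e)^-q_e$, which discretizes $\frac12c(x)|p|^2+b(x)\cdot p$, if $c$ and $1/c$ are positive and bounded. Assumption~\ref{ass:fq} holds for
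\begin{equation}\label{eq:coupling}
f[m](x)=\varphi(m(x))+V(x)+\int_{\T^d}\mathcal K(x,y)\,m(y)\,dy,
\end{equation}
with the integral replaced by its Riemann sum. Here $\varphi:(0,\infty)\to\R$ is locally Lipschitz and nondecreasing, $V$ and $\mathcal K$ are continuous, and $\iint\mathcal K\,d\mu\,d\mu\ge0$ for signed measures $\mu$ of mass zero. One may take $\Lambda=\sup|\mathcal K|$ in general, and $\Lambda=0$ if $\mathcal K$ is symmetric. No growth condition is imposed on $\varphi$, and $\varphi=0$ is allowed.
\end{remark}

\begin{theorem}[Mesh-uniform convergence of the HRF]\label{thm:main}
Let $\nu>0$, and let Assumptions~\ref{ass:gq} and~\ref{ass:fq} hold. Let $Y^\dagger$ be a stationary point with $M^\dagger\ge\underline m>0$. Let $Y(s)$ be any trajectory, and put $\cD_0:=\cD(Y^\dagger,Y(0))$. Then, for all $s>0$, the following hold.
\begin{enumerate}
\item[(a)] If $\Lambda=0$, then $\Err(Y(s),Y^\dagger)\le C\,s^{-\min\{1,\,1/2+1/d\}}$.
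\item[(b)] For any $\Lambda$, $\Err(Y(s),Y^\dagger)\le C\,s^{-\gamma}$.
\item[(c)] For any $\Lambda$, $\cD(Y^\dagger,Y(s))\le2\cD_0\exp\bigl(\cD_0h^{-d}-cs\bigr)$.
\end{enumerate}
The constants $\gamma,c>0$ depend only on $d,\nu,T,L,\Lambda,\underline m$. The constant $C$ depends only on these and on an upper bound for $\cD_0$. In particular, none of them depends on $h$, $\Delta t$, $\tau$, or $\Phi$.
\end{theorem}

Diffusion replaces strict monotonicity in Theorem~\ref{thm:main}. Conversely, a strongly increasing coupling can replace diffusion. We state this for approximate equilibria, so that it applies to a sampled solution of \eqref{eq:mfg}. Call $Y^*\in\cM$ \emph{$\eps$-stationary} if
\begin{equation}\label{eq:eps}
F(Y^*)=(\Pi\rho,\ \rho'+D^*\rho'')\qquad\text{with}\qquad\|\rho\|_\infty,\|\rho'\|_\infty,\|\rho''\|_\infty\le\eps.
\end{equation}

\begin{theorem}[A rate uniform in the viscosity]\label{thm:inviscid}
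Let $\nu\ge0$, let Assumption~\ref{ass:gq} hold, and let $f(M)=\varphi(M)+V$ as in Remark~\ref{rem:ex}. Let $Y^*$ be $\eps$-stationary with $0\le\eps\le1$ and $0<\underline m\le M^*\le\overline m$. Suppose that $\varphi'\ge\kappa>0$ almost everywhere on $[\underline m/2,\overline m]$. Then every trajectory satisfies
\[
\Err(Y(s),Y^*)\le C\,\frac{\cD(Y^*,Y(0))+\eps s}{\sqrt s}\qquad\text{for }s\ge1,
\]
where $C$ depends only on $d,T,L,\underline m,\kappa$.
\end{theorem}

\subsection{Application to Classical Solutions}
It remains to check that $\underline m$ and $\cD_0$ can be bounded independently of the grid. This follows from a consistency and stability argument of the usual kind (compare \cite{ACC}), which we include for completeness.

\begin{proposition}[Uniformity of the hypotheses]\label{prop:classical}
Let $f$ be given by \eqref{eq:coupling}, and let Assumption~\ref{ass:gq} hold. Suppose that $H\in C^2$, that $g$ and $\nabla_qg$ are continuous in $(x,q)$, and that $g(x,(-p\cdot e)_e)=H(x,p)$. Suppose that \eqref{eq:mfg} has a solution $m,u\in C^{2,1}(\T^d\times[0,T])$ with $m>0$. Let $Y^*\in\cM$ consist of its samples, rescaled to mass one for $m$ and shifted to mean zero for $u$.
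\begin{enumerate}
\item[(i)] The state $Y^*$ is $\eps$-stationary, with $\eps\to0$ as $(h,\Delta t)\to0$.
\item[(ii)] If $\nu>0$ and $h,\Delta t$ are small enough, then a stationary point exists, and $\|Y^\dagger-Y^*\|_\infty\le C\eps$ with $C$ independent of the grid.
\end{enumerate}
\end{proposition}

\begin{remark}[Total error]
In this setting, start from $M=1$ and $U=0$, as in the experiments of \cite{YYZ}. Let $\nu>0$, $d\le2$, and $\mathcal K$ be symmetric. Then Theorem~\ref{thm:main} and Proposition~\ref{prop:classical} give
\[
\Err(Y(s),Y^*)\le C\bigl(s^{-1}+\eps^2\bigr)
\]
for all $s>0$ and all fine grids, with no relation imposed between $h$, $\Delta t$, and $\tau$. So $O(1/\delta)$ steps of \eqref{eq:euler} with $\tau=1$ reduce the squared iteration error to $\delta$ on every such grid.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have turned the convergence theorem of \cite{YYZ} into estimates that are stable under mesh refinement, without changing the flow. They apply to the implicit Euler iteration and to couplings that need not be local, potential, or strictly monotone.

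Several questions remain open. We do not claim that the algebraic exponents are optimal: Proposition~\ref{prop:slow} only excludes uniform decay faster than every power. That proposition does not cover $\nu>0$ with $d\le2$, and we do not know whether the transient in Theorem~\ref{thm:main}(c) is needed there. Finally, our rates require a separable Hamiltonian of quadratic type and a positive equilibrium density. Congestion models and equilibria with vacuum are not treated.

\appendix
\section{Proofs of the Main Results}\label{app}

We begin with a three-point form of the Lasry--Lions identity. For $Y'=(M',U')\in\cM$, put
\[
G(Y',U):=\ip{M'}{\sB_g(DU,DU')}\ge0.
\]

\begin{lemma}[Three-point identity]\label{lem:three}
For $Y,Y',Y^*\in\cM$ and $v:=U-U^*$,
\begin{equation}\label{eq:three}
\begin{split}
\ip{r(Y)-r(Y^*)}{M'-M}={}&\ip{f(M)-f(M^*)}{M'-M}+G(Y',U^*)-G(Y,U^*)\\
&-G(Y',U)+\ip{R(Y)-R(Y')}v.
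\end{split}
\end{equation}
In particular,
\begin{equation}\label{eq:mono}
\ip{F(Y)-F(Y^*)}{Y-Y^*}=\ip{f(M)-f(M^*)}{M-M^*}+G(Y,U^*)+G(Y^*,U)\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Since $U$ and $U'$ share their terminal slice, summation by parts in $k$ and $x$ gives
\[
\ip{M'}{A(U)-A(U')}=G(Y',U)+\ip{R(Y')}{U-U'}+\ip{M_0}{U_1-U_1'}_h.
\]
Subtracting the same identity with $U^*$ in place of $U$, we get
\begin{equation}\label{eq:parts}
\ip{M'}{A(U)-A(U^*)}=G(Y',U)-G(Y',U^*)+\ip{R(Y')}v+\ip{M_0}{v_1}_h.
\end{equation}
Now subtract \eqref{eq:parts} from its special case $Y'=Y$, in which $G(Y,U)=0$. As $r=f-A$, this yields \eqref{eq:three}. Taking $Y'=Y^*$ gives \eqref{eq:mono}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
The set $\cM$ is convex and open in its affine hull. Both $F$ and the vector field in \eqref{eq:hrf} are tangent to it and locally Lipschitz. For each $Y^*\in\cM$, the sublevel sets of $\cD(Y^*,\cdot)$ are convex compact subsets of $\cM$.

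\smallskip\noindent\textbf{Step 1: The implicit step.}
Given $Y^-=Y^{n-1}$, set $\mathcal T(Y):=\tau F(Y)+(-\Pi(M^-/M),\,U-U^-)$. If $\tau r_k-M_k^-/M_k$ is constant in $x$, pairing with $M_k$ shows that this constant is $\tau\ip{M_k}{r_k}_h-1$. So \eqref{eq:euler} is equivalent to $\mathcal T(Y^n)=0$. By \eqref{eq:mono}, $\mathcal T$ is strictly monotone, and
\[
\ip{\mathcal T(Y)}{Y-Y^-}\ge\ip{M^-}{M^-/M-1}+\|U-U^-\|^2+\tau\ip{F(Y^-)}{Y-Y^-}.
\]
The right side is positive outside a compact subset of $\cM$. Hence $\mathcal T$ has Brouwer degree one on a large relatively compact open subset of $\cM$, and it has exactly one zero.

\smallskip\noindent\textbf{Step 2: Energy inequalities.}
By \eqref{eq:euler} and $\log t\le t-1$, every $Z\in\cP^{N_T}$ satisfies
\begin{equation}\label{eq:evi}
\KL(Z|M^n)-\KL(Z|M^{n-1})\le\ip Z{M^{n-1}/M^n-1}=\tau\ip{r(Y^n)}{Z-M^n}.
\end{equation}
For $Y^*\in\cM$ and $v^n:=U^n-U^*$, we also have
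\begin{equation}\label{eq:eviU}
\tau\ip{R(Y^n)}{v^n}=\tfrac12\|v^{n-1}\|^2-\tfrac12\|v^n\|^2-\tfrac12\|v^n-v^{n-1}\|^2.
\end{equation}
Together with \eqref{eq:mono}, these give
\[
\frac{\cD(Y^*,Y^n)-\cD(Y^*,Y^{n-1})}\tau\le\ip{F(Y^n)}{Y^*-Y^n}\le\ip{F(Y^*)}{Y^*-Y^n}\le C_*\sqrt{\cD(Y^*,Y^n)},
\]
with $C_*$ independent of $n$ and $\tau$. Along \eqref{eq:hrf}, the same holds for $\frac d{ds}\cD(Y^*,Y(s))$, with equality in the first step. On bounded intervals of $s$, both solutions therefore stay in a convex compact subset of $\cM$ that does not depend on $\tau$. So the flow is global. The vector field is Lipschitz on that set, and hence the Euler solution with $\tau=s/N$ satisfies $Y^N\to Y(s)$ as $N\to\infty$.

\smallskip\noindent\textbf{Step 3: Convergence.}
Let $F(Y^\dagger)=0$, and put $\cI(Y):=\ip{F(Y)}{Y-Y^\dagger}\ge G(Y^\dagger,U)$ and $\cI^n:=\cI(Y^n)$. By Step~2, $\cD(Y^\dagger,\cdot)$ is nonincreasing, both solutions are precompact in $\cM$, and
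\begin{equation}\label{eq:diss}
\int_0^\infty\cI(Y(s))\,ds\le\cD_0,\qquad\tau\sum_{n\ge1}\cI^n\le\cD_0,\qquad\text{where }\cD_0=\cD(Y^\dagger,Y(0)).
\end{equation}
Thus $\cI\to0$. For the flow, this uses Barbalat's lemma: a uniformly continuous function with a convergent integral tends to zero. At every limit point $G(Y^\dagger,U)=0$, so $U\to U^\dagger$ by Assumption~\ref{ass:g}. It follows that $R\to0$, from \eqref{eq:euler} or from Barbalat's lemma applied to $\dot U$. Hence every limit point $M$ of the densities solves
\begin{equation}\label{eq:linFP}
M_k+\Delta t\,D^*(M_kc_k)=M_{k-1},\qquad c_{k,e}:=\nu/h+\alpha_e(U_k^\dagger)\ge0.
\end{equation}
The matrix of $y\mapsto D^*(yc_k)$ has nonpositive off-diagonal entries and zero column sums. By diagonal dominance, \eqref{eq:linFP} has only one solution, so $M=M^\dagger$. Uniqueness of $Y^\dagger$ follows by starting the flow at another stationary point.
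\end{proof}

By the end of Step~2, it suffices to prove Theorems~\ref{thm:main} and~\ref{thm:inviscid} for \eqref{eq:euler}, with constants independent of $\tau\le1$. Until the end of the proof of Theorem~\ref{thm:main}, we work under its hypotheses, and $C$ denotes constants that depend only on $d,\nu,T,L,\Lambda,\underline m$. We write $\mu=M-M^\dagger$ and $v=U-U^\dagger$, and we define the \emph{action}
\[
a(Y):=G(Y,U^\dagger)+\sB_\Phi(M,M^\dagger)\ge0,
\]
where $\sB_\Phi$ is the Bregman divergence of $M\mapsto\Delta t\sum_k\Phi(M_k)$. Convexity of $\Phi$ and \eqref{eq:three} give, for all $Y,Y'\in\cM$,
\begin{equation}\label{eq:key}
\ip{r(Y)}{M'-M}\le a(Y')-a(Y)-G(Y',U)+\ip{R(Y)-R(Y')}v+\ip{f_1(M)-f_1(M^\dagger)}{M'-M}.
\end{equation}
We also use the following inequality for convex functions with $L$-Lipschitz gradient \cite[Theorem~2.1.5]{Nes}:
\begin{equation}\label{eq:coco}
|\nabla g(q)-\nabla g(q')|^2\le2L\,\sB_g(q,q').
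\end{equation}

Let $\pi$ be a finitely supported probability measure on $\cM$. We denote the $\pi$-averages of $M'$, $a(Y')$, and $R(Y')$ by $\bar M$, $\bar a$, and $\bar R$, and we set $\bar\mu:=\bar M-M^\dagger$. Define
\[
\Gamma:=\max_k\Bigl\langle\frac{\bar\mu_k^2}{\bar M_k+M_k^\dagger},\,1\Bigr\rangle_h,\qquad
\omega:=\max_k\ h^d\,\#\bigl\{x:\bar M_k(x)<\tfrac12M_k^\dagger(x)\bigr\}.
\]
Thus $\omega$ is the largest volume of the holes of $\bar M$ on a time slice. The next lemma bounds it without any upper bound on the density or the drift.

\begin{lemma}[Stability of averaged densities]\label{lem:stab}
We have $\Gamma+[\bar\mu]^2+\omega\le C(\bar a+\|\bar R\|^2)$.
\end{lemma}

\begin{proof}
\noindent\textbf{Step 1: The averaged FP equation.}
Let $J$ be the $\pi$-average of $M'(\alpha(U')-\alpha(U^\dagger))$. By Cauchy--Schwarz and \eqref{eq:coco}, $\ip{|J|^2/\bar M}1\le2L\bar a$. With $c_k$ as in \eqref{eq:linFP} and $\bar M_0=M_0$,
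\[
\frac{\bar M_k-\bar M_{k-1}}{\Delta t}+D^*(\bar M_kc_k)+D^*J_k=\bar R_k.
\]

\smallskip\noindent\textbf{Step 2: A convex function.}
Let $\phi(y)=(y-1)^2/(y+1)=y-3+4/(y+1)$. For $y,z\ge0$,
\[
\sB_\phi(y,z):=\phi(y)-\phi(z)-\phi'(z)(y-z)=\frac{4(y-z)^2}{(y+1)(z+1)^2},\qquad|\phi'(y)-\phi'(z)|\le\frac{8|y-z|}{(y+1)(z+1)}.
\]
Consequently,
\begin{equation}\label{eq:phi}
(y+1)\bigl(\phi'(y)-\phi'(z)\bigr)^2\le16\,\sB_\phi(y,z),\qquad\text{and in particular}\qquad\phi'(y)^2\le16\phi(y).
\end{equation}

\smallskip\noindent\textbf{Step 3: The entropy estimate.}
Put $\xi=\bar M_k/M_k^\dagger$, $\Gamma_k=\ip{M_k^\dagger}{\phi(\xi)}_h$, and $\Gamma_0=0$, so that $\Gamma=\max_k\Gamma_k$. The function $(y,z)\mapsto z\phi(y/z)$ is convex and extends continuously to $[0,\infty)^2$. Hence
\[
\Gamma_k-\Gamma_{k-1}\le\ip{\phi'(\xi)}{\bar M_k-\bar M_{k-1}}_h+\ip{\phi(\xi)-\xi\phi'(\xi)}{M_k^\dagger-M_{k-1}^\dagger}_h.
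\]
We insert the equations for $\bar M$ and $M^\dagger$. By \eqref{eq:phi},
\[
\xi\,D_e\phi'(\xi)+D_e\bigl(\phi(\xi)-\xi\phi'(\xi)\bigr)=h^{-1}\sB_\phi\bigl(\xi(x),\xi(x+he)\bigr)\ge\frac h{16}\,\xi\,|D_e\phi'(\xi)|^2.
\]
Since $c_{k,e}\ge\nu/h$, we obtain
\begin{align*}
\frac{\Gamma_k-\Gamma_{k-1}}{\Delta t}&\le-\frac\nu{16}\ip{\bar M_k}{|D\phi'(\xi)|^2}_h-\ip{J_k}{D\phi'(\xi)}_h+\ip{\bar R_k}{\phi'(\xi)}_h\\
&\le\frac4\nu\ip{|J_k|^2/\bar M_k}1_h+4\|\bar R_k\|_{2,h}\sqrt{\Gamma/\underline m}.
\end{align*}
Summing gives $\Gamma\le8L\bar a/\nu+4\|\bar R\|\sqrt{T\Gamma/\underline m}$, and so $\Gamma\le C(\bar a+\|\bar R\|^2)$. Finally, $\|\bar\mu_k\|_{1,h}^2\le2\Gamma$ by Cauchy--Schwarz, and $\omega\le6\Gamma/\underline m$ because $\phi\ge\frac16$ on $[0,\frac12]$.
\end{proof}

Next, we prove a Poincar\'e inequality with weight $\bar M$, up to a defect caused by the holes. Set $\sigma:=\min\{1,2/d\}$.

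\begin{lemma}[Poincar\'e inequality with holes]\label{lem:poin}
There is $C_P\ge1$, depending only on $d,L,\underline m$, such that every $Y\in\cM$ satisfies
\begin{gather}
\|v\|^2+\|Dv\|^2\le C_P\,G(Y^\dagger,U),\label{eq:poin0}\\
\|v\|^2\le C_P\Bigl(\int G(Y',U)\,d\pi(Y')+\bar a+\omega^\sigma\,\cI(Y)\Bigr).\label{eq:poin}
\end{gather}
Inequality \eqref{eq:poin0} uses neither $\nu>0$ nor the stationarity of $Y^\dagger$.
\end{lemma}

\begin{proof}
Let $\zeta:=|\alpha(U)-\alpha(U^\dagger)|$. As in \cite[Lemma~A.2]{YYZ}, we use that $(D_eU)^-(x)=(D_{-e}U)^+(x+he)$. Since $|y-z|=|y^+-z^+|+|y^--z^-|$, Assumption~\ref{ass:gq} gives
\[
|D_ev(x)|\le L\bigl(\zeta(x)+\zeta(x+he)\bigr).
\]
Let $1/p=(1+\sigma)/2$. The Sobolev--Poincar\'e inequality on $\T^d$, applied to the multilinear interpolant of the mean-zero function $v_k$, yields
\[
\|v_k\|_{2,h}\le C\|Dv_k\|_{p,h}\le C\|\zeta_k\|_{p,h}.
\]
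By \eqref{eq:coco}, $\underline m\|\zeta\|^2\le2L\,G(Y^\dagger,U)$. This proves \eqref{eq:poin0}.

Now split each slice into $\{\bar M_k\ge M_k^\dagger/2\}$ and its complement. H\"older's inequality gives
\[
\|v\|^2\le C\ip{\bar M}{\zeta^2}+C\omega^\sigma\|\zeta\|^2,
\]
and $\|\zeta\|^2\le C\cI(Y)$. For each $Y'$, the triangle inequality through $\alpha(U')$ and \eqref{eq:coco} show that $\ip{M'}{\zeta^2}\le4L\bigl(G(Y',U)+G(Y',U^\dagger)\bigr)$. Averaging over $\pi$ proves \eqref{eq:poin}.
\end{proof}

We now define the anchor. Fix a final index $N$, put $S=N\tau$, and choose $\beta\ge0$ and $K\ge4$. Let
\[
\ell_n:=K+\beta(N-n)\tau,\qquad\lambda_n:=\frac\tau{\ell_{n-1}}\le\frac14,\qquad\pi_0:=\delta_{Y^\dagger},\qquad\pi_n:=(1-\lambda_n)\pi_{n-1}+\lambda_n\delta_{Y^n}.
\]
The number $\ell_n$ is the length of the memory of the average. The quantities attached to $\pi_n$ are denoted by $\bar M^n,\bar\mu^n,\bar a^n,\bar R^n,\Gamma^n,\omega_n$. We set $a^n:=a(Y^n)$ and
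\begin{gather*}
E_n:=\KL(\bar M^n|M^n),\qquad P^n:=v^n+\ell_n\bar R^n,\qquad\bar G^n:=\int G(Y',U^n)\,d\pi_{n-1}(Y'),\\
W_n:=E_n+\ell_n\bar a^n+\tfrac12\|v^n\|^2+\tfrac12\|P^n\|^2.
\end{gather*}
Then $W_0\le2\cD_0$ and $\ell_n^2\|\bar R^n\|^2\le2\|P^n\|^2+2\|v^n\|^2\le4W_n$. Lemma~\ref{lem:stab} and Pinsker's inequality give
\begin{equation}\label{eq:control}
\Gamma^n+[\bar\mu^n]^2+\omega_n\le CW_n/\ell_n,\qquad\Err(Y^n,Y^\dagger)\le CW_n.
\end{equation}

\begin{lemma}[Anchor inequality]\label{lem:anchor}
For $1\le n\le N$,
\begin{equation}\label{eq:W}
W_n-W_{n-1}+\lambda_nE_n+\beta\tau\bar a^n+\frac{\beta\lambda_n}2\|P^n\|^2+\tau\bar G^n\le(\beta+3)\lambda_n\|v^n\|^2+2\tau\Lambda[\mu^n][\bar\mu^n].
\end{equation}
\end{lemma}

\begin{proof}
We write $\lambda=\lambda_n$.

\smallskip\noindent\textbf{Step 1: The entropy and the action.}
By convexity, $E_n\le(1-\lambda)\KL(\bar M^{n-1}|M^n)$, so $(1+\lambda)E_n\le\KL(\bar M^{n-1}|M^n)$. Apply \eqref{eq:evi} with $Z=\bar M^{n-1}$, and average \eqref{eq:key}, with $Y=Y^n$, over $\pi_{n-1}$. This gives
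\begin{equation}\label{eq:E}
(1+\lambda)E_n-E_{n-1}\le\tau\bigl(\bar a^{n-1}-a^n-\bar G^n+\ip{R(Y^n)-\bar R^{n-1}}{v^n}+2\Lambda[\mu^n][\bar\mu^n]\bigr).
\end{equation}
For the last term we used $\bar M^{n-1}-M^n=(\bar\mu^n-\mu^n)/(1-\lambda)$, the monotonicity of $f_1$, and its Lipschitz bound. The recursion for $\pi_n$ shows that
\begin{equation}\label{eq:abar}
\tau(\bar a^{n-1}-a^n)=\ell_{n-1}\bar a^{n-1}-\ell_n\bar a^n-\beta\tau\bar a^n.
\end{equation}

\smallskip\noindent\textbf{Step 2: The averaged FP residual.}
We have $\tau R(Y^n)=v^{n-1}-v^n$ and $\ell_n=(1-\beta\lambda)\ell_{n-1}$, so $0\le\beta\lambda<1$. The recursion for $\bar R^n$ becomes
\begin{equation}\label{eq:P}
P^n=(1-\beta\lambda)\bigl((1-\lambda)P^{n-1}+\lambda v^{n-1}\bigr)+\beta\lambda v^n.
\end{equation}
This is a convex combination. Therefore
\[
\tfrac12(1+\beta\lambda)\|P^n\|^2\le\tfrac12(1-\lambda)\|P^{n-1}\|^2+\tfrac\lambda2\|v^{n-1}\|^2+\beta\lambda\|v^n\|^2.
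\]
Moreover,
\[
-\tau\ip{\bar R^{n-1}}{v^n}=\lambda\ip{v^{n-1}-P^{n-1}}{v^n}\le\tfrac\lambda2\|P^{n-1}\|^2+\tfrac\lambda2\|v^{n-1}\|^2+\lambda\|v^n\|^2.
\]

\smallskip\noindent\textbf{Step 3: Conclusion.}
Combine the last two inequalities with \eqref{eq:E}, \eqref{eq:abar}, and \eqref{eq:eviU}. The left side of \eqref{eq:W} is then at most
\[
(\beta+1)\lambda\|v^n\|^2+\lambda\|v^{n-1}\|^2-\tfrac12\|v^n-v^{n-1}\|^2+2\tau\Lambda[\mu^n][\bar\mu^n].
\]
As $\lambda\le\frac14$, we have $\lambda\|v^{n-1}\|^2\le2\lambda\|v^n\|^2+\frac12\|v^n-v^{n-1}\|^2$. This proves \eqref{eq:W}.
\end{proof}

When $\Lambda>0$, we must control $[\mu^n]$ in \eqref{eq:W} without strong monotonicity. A second anchor, with a short memory, does this.

\begin{lemma}[Control of the density]\label{lem:obs}
There are numbers $Z_n\ge0$ with $Z_0\le C\cD_0$, $[\mu^n]^2\le CZ_n$, and
\begin{equation}\label{eq:Z}
Z_n-Z_{n-1}+\frac\tau8Z_n\le C\tau\bigl(a^n+\|v^n\|^2\bigr).
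\end{equation}
\end{lemma}

\begin{proof}
Take $\beta=0$ and $K=4$, so that $\lambda_n=\tau/4$ for all $n\ge1$, and mark the quantities of this anchor with hats. Put $b_n:=a^n+\|v^n\|^2$ and $X_n:=\hat a^n+\|\hat P^{n+1}\|^2$. By \eqref{eq:P}, $X_0=\|v^0\|^2$ and $X_n\le(1-\frac\tau4)X_{n-1}+\frac\tau4b_n$. In particular, $X_n\le X_{n-1}+b_n$, and
\begin{equation}\label{eq:X}
X_n-X_{n-1}+\tfrac\tau8(X_n+X_{n-1})\le\tau b_n.
\end{equation}
By the definition of $\hat W_n$ and Lemma~\ref{lem:stab},
\[
\hat W_n-\hat E_n+[\hat\mu^n]^2\le C\bigl(\hat a^n+\|\hat P^n\|^2+\|v^n\|^2\bigr)\le C(X_{n-1}+b_n).
\]
Since $[\mu^n]\le(2\hat E_n)^{1/2}+[\hat\mu^n]$, we also have $2\Lambda[\mu^n][\hat\mu^n]\le\frac18\hat E_n+C[\hat\mu^n]^2$. Thus \eqref{eq:W} gives
\[
\hat W_n-\hat W_{n-1}+\tfrac\tau8\hat W_n\le C_0\tau(X_{n-1}+b_n)
\]
for a constant $C_0$. By \eqref{eq:X} and \eqref{eq:control}, $Z_n:=\hat W_n+8C_0X_n$ has the stated properties.
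\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The idea is to absorb $\|v^n\|^2$ in \eqref{eq:W} into $\bar G^n$. Lemma~\ref{lem:poin}, applied to $\pi_{n-1}$, gives
\begin{equation}\label{eq:poinn}
\|v^n\|^2\le C_P\bigl(\bar G^n+\bar a^{n-1}+\omega_{n-1}^\sigma\cI^n\bigr).
\end{equation}
The defect is summable by \eqref{eq:diss}, and it is small when $W_{n-1}/\ell_{n-1}$ is small. Since $\Err\le2\cD_0$ along the trajectory, we may assume $S\ge1$ in (a) and (b).

\smallskip\noindent\textbf{Step 1: Proof of (a).}
Let $\Lambda=0$ and $\beta=1$. As $\lambda_n\ell_n\le\tau$, inequality \eqref{eq:W} implies
\[
(1+\lambda_n)W_n+\tau\bar G^n\le W_{n-1}+5\lambda_n\|v^n\|^2.
\]
Set $y_n:=W_n/(\ell_n+\tau)$. Since $1+\lambda_n=(\ell_{n-1}+\tau)/(\ell_n+\tau)$, we obtain
\begin{equation}\label{eq:y}
y_n-y_{n-1}\le\frac\tau{\ell_{n-1}+\tau}\Bigl(\frac{5\|v^n\|^2}{\ell_{n-1}}-\bar G^n\Bigr).
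\end{equation}
Let $y:=\max_{0\le n\le N}y_n$. Then $\bar a^n\le2y$, and $\omega_n\le Cy$ by \eqref{eq:control}. If $K\ge20C_P$, inserting \eqref{eq:poinn} gives
\[
y_n-y_{n-1}\le\frac{5C_P\,\tau}{\ell_{n-1}(\ell_{n-1}+\tau)}\bigl(2y+Cy^\sigma\cI^n\bigr).
\]
The sum of $\tau/(\ell_{n-1}(\ell_{n-1}+\tau))$ telescopes and is at most $1/K$. Using $y_0\le2\cD_0/S$ and \eqref{eq:diss}, we find
\[
y\le\frac{2\cD_0}S+\frac y2+\frac{C_1\cD_0}{K^2}\,y^\sigma
\]
for a constant $C_1$. Choose $K=\bigl(20C_P+2\sqrt{C_1\cD_0}\bigr)S^{(1-\sigma)/2}$. Then
\[
Sy\le4\cD_0+\tfrac12(Sy)^\sigma\le4\cD_0+\tfrac12(1+Sy),
\]
so $Sy\le8\cD_0+1$. Hence $W_N\le(K+1)(8\cD_0+1)/S$, which is of order $S^{-(1+\sigma)/2}$. By \eqref{eq:control}, this proves (a).

\smallskip\noindent\textbf{Step 2: A Lyapunov inequality for general $\Lambda$.}
Let $\beta\ge1$, $K\ge\max\{16,\beta\}$, and $0<\eta\le1$. Define
\[
\cV_n:=W_n-\tfrac12\ell_n\bar a^n+\eta Z_n,\qquad\text{so that}\qquad\cV_n\ge\tfrac12W_n,\qquad\cV_0\le C\cD_0.
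\]
Since $2\ell_{n-1}\le4\ell_n\le\ell_n^2$, we have $\tau\|\bar R^n\|^2\le\lambda_n(\|P^n\|^2+\|v^n\|^2)$. Lemmas~\ref{lem:stab} and~\ref{lem:obs} and Young's inequality then give
\[
2\tau\Lambda[\mu^n][\bar\mu^n]\le\frac{\eta\tau}{16}Z_n+\frac C\eta\bigl(\tau\bar a^n+\lambda_n\|P^n\|^2+\lambda_n\|v^n\|^2\bigr).
\]
By \eqref{eq:abar} and $\bar a^{n-1}\le2\bar a^n$,
\[
-\tfrac12\bigl(\ell_n\bar a^n-\ell_{n-1}\bar a^{n-1}\bigr)\le-\tfrac\tau2a^n+\bigl(\tfrac\beta2+1\bigr)\tau\bar a^n.
\]
Combine these two bounds with \eqref{eq:W} and $\eta$ times \eqref{eq:Z}. For a constant $C_2\ge1$ independent of $\beta$, $K$, and $\eta$, the result is
\begin{multline*}
\cV_n-\cV_{n-1}+\lambda_n\bigl(E_n+\tfrac12\|v^n\|^2\bigr)+\Bigl(\frac\beta2-\frac{C_2}\eta\Bigr)\bigl(\tau\bar a^n+\lambda_n\|P^n\|^2\bigr)+\frac{\eta\tau}{16}Z_n\\
+\bigl(\tfrac12-C_2\eta\bigr)\tau a^n+\tau\bar G^n\le\tau\Bigl(C_2\eta+\frac{\beta+C_2/\eta}K\Bigr)\|v^n\|^2.
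\end{multline*}
Fix, in this order,
\[
\eta:=\frac1{2C_2C_P},\qquad\beta:=6+\frac{2C_2}\eta,\qquad K_0:=16+2C_P\Bigl(\beta+\frac{C_2}\eta\Bigr).
\]
For $K\ge K_0$, the right side above is at most $\tau\|v^n\|^2/C_P$. By \eqref{eq:poinn}, this is at most $\tau(\bar G^n+2\bar a^n+\omega_{n-1}^\sigma\cI^n)$. Since $\lambda_n\ell_n\le\tau$ and $\lambda_n\le\tau/16$, we arrive at
\begin{equation}\label{eq:V}
(1+\lambda_n)\cV_n\le\cV_{n-1}+\tau\,\omega_{n-1}^\sigma\,\cI^n,\qquad\omega_n\le C\cV_n/K.
\end{equation}
Bernoulli's inequality gives $\prod_{n=1}^N(1+\lambda_n)^\beta\ge\prod_{n=1}^N(1+\beta\lambda_n)=(\ell_0+\beta\tau)/\ell_{N-1}$. Therefore
\begin{equation}\label{eq:prod}
\prod_{n=1}^N(1+\lambda_n)^{-1}\le(2K/S)^{1/\beta}.
\end{equation}

\smallskip\noindent\textbf{Step 3: Proof of (b).}
As $\omega_n\le1$, \eqref{eq:V} and \eqref{eq:diss} give $\cV_n\le C\cD_0$, and hence $\omega_n\le C\cD_0/K$. Inserting this in \eqref{eq:V} and using \eqref{eq:prod}, we get
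\[
\cV_N\le C\cD_0(2K/S)^{1/\beta}+C\cD_0(\cD_0/K)^\sigma.
\]
With $K=K_0\sqrt S$ and \eqref{eq:control}, this proves (b) for $\gamma=\frac12\min\{1/\beta,\sigma\}$.

\smallskip\noindent\textbf{Step 4: An anchor without holes.}
Now take $K=K_0+C_3\cD_0h^{-d}$, with $C_3$ so large that $\cV_n\le\cV_0$ implies $\omega_n<h^d$ in \eqref{eq:V}. Because $\omega_n$ is an integer multiple of $h^d$, this means $\omega_n=0$. We have $\omega_0=0$, so induction in \eqref{eq:V} shows that $\omega_n=0$ for all $n\le N$. Hence
\[
\bar M^N\ge\tfrac12M^\dagger,\qquad\cV_N\le C\cD_0(2K/S)^{1/\beta}.
\]
Let $\mathsf k(z,t)=z\log(z/t)-z+t$. We claim that
\begin{equation}\label{eq:k}
\mathsf k(1,t)\le C\Bigl(\mathsf k(z,t)+\frac{(z-1)^2}{z+1}\Bigr)\qquad\text{for }z\ge\tfrac12,\ t>0.
\end{equation}
For $t\ge\frac18$, this follows from $\mathsf k(1,t)\le C(\sqrt t-1)^2$, $(\sqrt t-\sqrt z)^2\le\mathsf k(z,t)$, and $(\sqrt z-1)^2\le(z-1)^2/(z+1)$. For $t\le\frac18$, we have $\mathsf k(z,t)\ge\mathsf k(\frac12,t)$, and the ratio $\mathsf k(1,t)/\mathsf k(\frac12,t)$ is continuous and tends to $2$ as $t\to0$. This proves the claim.

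Apply \eqref{eq:k} with $z=\bar M^N/M^\dagger$ and $t=M^N/M^\dagger$, and sum against $M^\dagger$. We obtain $\KL(M^\dagger|M^N)\le C(E_N+T\Gamma^N)$. By \eqref{eq:control},
\[
\cD(Y^\dagger,Y^N)\le C\cV_N\le C\cD_0(2K/S)^{1/\beta}.
\]

\smallskip\noindent\textbf{Step 5: Proof of (c).}
By Step~4, the divergence is halved within a time $C_4(1+\cD_0h^{-d})$, where $C_4$ does not depend on $\cD_0$. Restart the argument after each halving. Then $j$ halvings take a time at most
\[
C_4\sum_{i=0}^{j-1}\bigl(1+2^{-i}\cD_0h^{-d}\bigr)\le2C_4\bigl(j+\cD_0h^{-d}\bigr).
\]
So $\cD(Y^\dagger,Y(s))\le2^{-j}\cD_0$ for $j=\lfloor s/(2C_4)-\cD_0h^{-d}\rfloor$, trivially so if $j\le0$. This gives (c) with $c=(\log2)/(2C_4)$.
\end{proof}

Without diffusion, Lemma~\ref{lem:stab} is not available. We use instead the weight that the anchor keeps on its starting point.

\begin{proof}[Proof of Theorem~\ref{thm:inviscid}]
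Here $f_1=0$, the state $Y^*$ takes the place of $Y^\dagger$, and $C$ depends only on $d,T,L,\underline m,\kappa$.

\smallskip\noindent\textbf{Step 1: The anchor inequality for $Y^*$.}
Redefine
\[
a(Y):=G(Y,U^*)+\sB_\Phi(M,M^*)+\ip{r(Y^*)}{M-M^*}+2T\eps\ \ge\ \sB_\Phi(M,M^*).
\]
By \eqref{eq:three}, inequality \eqref{eq:key} still holds for all $Y,Y'$. By \eqref{eq:eps} and \eqref{eq:poin0}, $|\ip{R(Y^*)}v|\le\frac12G(Y^*,U)+C\eps^2$. Hence the case $Y'=Y^*$ of \eqref{eq:key} implies
\[
\ip{r(Y)}{M^*-M}\le C\eps-a(Y)-\tfrac12G(Y^*,U)+\ip{R(Y)}v.
\]
In forming $\bar a^n$, $\bar R^n$, and $\bar G^n$, we therefore assign to the initial atom $Y^*$ the values $C\eps$, $0$, and $\frac12G(Y^*,U^n)$. With this convention, \eqref{eq:E} holds. The rest of the proof of Lemma~\ref{lem:anchor} uses only \eqref{eq:eviU} and the recursions for the averages. So \eqref{eq:W} holds, and for $\beta=1$ so does \eqref{eq:y}. Now $W_0\le2\cD(Y^*,Y^0)+C\eps\ell_0$.

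\smallskip\noindent\textbf{Step 2: Absorption.}
The initial atom has weight $\prod_{j=1}^{n-1}(1-\lambda_j)=\ell_{n-1}/\ell_0$ in $\pi_{n-1}$. By \eqref{eq:poin0},
\[
\bar G^n\ge\frac{\ell_{n-1}}{2C_P\ell_0}\|v^n\|^2.
\]
Take $K=20C_P\sqrt S$. Since $S\ge1$, we have $\ell_{n-1}^2\ge K^2\ge10C_P(K+S)=10C_P\ell_0$. So the right side of \eqref{eq:y} is nonpositive, and
\[
W_N\le(K+1)\,y_0\le C\sqrt S\,\bigl(\cD(Y^*,Y^0)/S+\eps\bigr).
\]

\smallskip\noindent\textbf{Step 3: The error in the density.}
At a node where $M<M^*$, the integrand of $\sB_\Phi(M,M^*)$ is
\[
\int_M^{M^*}\bigl(\varphi(M^*)-\varphi(z)\bigr)dz\ge\int_{(M+M^*)/2}^{M^*}\kappa\,(M^*-z)\,dz=\frac\kappa8(M-M^*)^2.
\]
Each slice of $M-M^*$ has mass zero, so its negative part carries half of its $L^1$ norm. Therefore $\sB_\Phi(M,M^*)\ge\frac\kappa{32}[M-M^*]^2$. By Jensen's inequality, $[\bar\mu^N]^2\le32\bar a^N/\kappa$. With Pinsker's inequality, $\Err(Y^N,Y^*)\le CW_N$, which completes the proof.
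\end{proof}

We next verify the hypotheses of the two theorems for classical solutions.

\begin{proof}[Proof of Proposition~\ref{prop:classical}]
Constants may depend on the data and on $(m,u)$, but not on the grid. All $o(1)$ terms are uniform over the nodes.

\smallskip\noindent\textbf{Step 1: Consistency.}
The normalizing factor $\ip{m(\cdot,t)}1_h$ tends to $1$ in $C^1([0,T])$. Taylor expansion shows that $r(Y^*)$ is $o(1)$ up to a constant on each slice. It also shows that the first two terms of $R(Y^*)$ equal $\partial_tm-\nu\Delta m+o(1)$. For $J=M^*\alpha(U^*)$, we write
\[
D^*J=\sum_{i=1}^dD_{e_i}^*\bigl(J_{e_i}-J_{-e_i}(\cdot+he_i)\bigr).
\]
Differentiating the consistency condition gives $\partial_{p_i}H=\partial_{q_{-e_i}}g-\partial_{q_{e_i}}g$. So the $i$th bracket is $-m\,\partial_{p_i}H(x,\nabla u)+o(1)$. The main part is $C^1$ in $x$ and contributes $-\operatorname{div}(m\nabla_pH)+o(1)$. The remainder defines $\rho''$. This proves (i).

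\smallskip\noindent\textbf{Step 2: A kernel bound.}
Let $\mathsf h_t$ be the kernel of $e^{t\Delta_h}$ with respect to $\ip\cdot\cdot_h$. Fourier expansion gives $\|\mathsf h_t\|_{\infty,h}\le\sum_{j\in\mathbb Z^d}e^{-16t|j|^2}\le C(1+t^{-d/2})$. The kernel is the density of a random walk whose numbers of steps in the $2d$ directions are independent Poisson variables of mean $\vartheta=t/h^2$. If $(w_j)$ is this Poisson law and $w_{-1}=0$, then
\[
h\,\|D_e\mathsf h_t\|_{1,h}\le\sum_{j\ge0}|w_j-w_{j-1}|=\sum_{j\ge0}w_j\,|1-j/\vartheta|\le\vartheta^{-1/2}=h\,t^{-1/2}.
\]
Let $p=(d+3)/(d+2)$, with conjugate exponent $p'=d+3$. Interpolation and Young's inequality for $D_e\mathsf h_t=(D_e\mathsf h_{t/2})*\mathsf h_{t/2}$ yield
\[
\psi(t):=\|\mathsf h_t\|_{p,h}^p+\|D_e\mathsf h_t\|_{p,h}^p\le C\bigl(1+t^{-(2d+3)/(2d+4)}\bigr).
\]
The kernel of $(I-\nu\Delta t\Delta_h)^{-j}$ is $\mathsf g_j=\int_0^\infty\gamma_j(t)\,\mathsf h_{\nu t}\,dt$, where $\gamma_j(t)=t^{j-1}e^{-t/\Delta t}/((j-1)!\,\Delta t^j)$. Each $\gamma_j$ is a probability density, and $\Delta t\sum_{j\ge1}\gamma_j=1$. By Jensen's inequality,
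\begin{equation}\label{eq:kernel}
\Delta t\sum_{j=1}^{N_T}\bigl(\|\mathsf g_j\|_{p,h}^p+\|D_e\mathsf g_j\|_{p,h}^p\bigr)\le\int_0^1\psi(\nu t)\,dt+T\sup_{t\ge1}\psi(\nu t)\le C.
\end{equation}

\smallskip\noindent\textbf{Step 3: An a priori estimate.}
Write $(\mu,v)=Y-Y^*$ and $X=\|\mu\|_\infty+\|Dv\|_\infty$. Note that $\|v\|_\infty\le CX$. Let $\mathcal O=\{Y\in\cM:X<\frac12\min M^*\}$. Suppose that $Y\in\overline{\mathcal O}$ solves
\begin{equation}\label{eq:homotopy}
F(Y)-F(Y^*)=-\theta F(Y^*)\qquad\text{for some }\theta\in[0,1].
\end{equation}
Pair this with $Y-Y^*$. By \eqref{eq:mono} and \eqref{eq:poin0}, $\|Dv\|^2\le C\eps X$. Written out, \eqref{eq:homotopy} reads
\[
\frac{\mu_k-\mu_{k-1}}{\Delta t}-\nu\Delta_h\mu_k=-\theta\rho_k'-D^*\mathsf j_k,\qquad\frac{v_k-v_{k+1}}{\Delta t}-\nu\Delta_hv_k=\chi_k+\mathrm{const}_k,
\]
with $\mu_0=0$, $v_{N_T+1}=0$, and
\[
\mathsf j=\mu\,\alpha(U^*)+M\bigl(\alpha(U)-\alpha(U^*)\bigr)+\theta\rho'',\qquad\chi=f(M)-f(M^*)-g(DU)+g(DU^*)+\theta\rho.
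\]
On $\overline{\mathcal O}$ we have $|\mathsf j|\le C(|\mu|+|Dv|+\eps)$. Test the first equation with $\mu_k$ and apply the discrete Gr\"onwall lemma. For small $\Delta t$, this gives $\|\mu\|^2\le C(\|Dv\|^2+\eps^2)\le C\eps(X+\eps)$.

Thus $\rho'$, $\mathsf j$, and $\chi$ have maximum norms at most $C(X+\eps)$ and squared $L^2$ norms at most $C\eps(X+\eps)$. Their $L^{p'}$ norms are then at most $C\eps^{1/p'}(X+\eps)^{1/p}$. Duhamel's formula for $\mu$ and $Dv$, H\"older's inequality, and \eqref{eq:kernel} give $X\le C\eps^{1/p'}(X+\eps)^{1/p}$. Hence $X\le C\eps$.

\smallskip\noindent\textbf{Step 4: Existence.}
On fine grids, Step~3 excludes solutions of \eqref{eq:homotopy} on $\partial\mathcal O$. So $F$ has the same degree on $\mathcal O$ as $F-F(Y^*)$. By \eqref{eq:mono}, the linear homotopy from $F-F(Y^*)$ to $Y\mapsto Y-Y^*$ has no zero on $\partial\mathcal O$ either. The degree is therefore one, and $F$ has a zero in $\mathcal O$. Step~3 with $\theta=1$ proves (ii).
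\end{proof}

Finally, we construct the slowly filling holes.

\begin{proof}[Proof of Proposition~\ref{prop:slow}]
The idea is that agents can empty one node at very low cost, and that the flow stays close to such a state. Constants depend only on $d$ and $\nu$.

\smallskip\noindent\textbf{Step 1: The initial state.}
Let $\theta=h^2$ if $\nu>0$ and $\theta=h$ if $\nu=0$. Define
\[
z_k:=\min\Bigl\{1,\frac{(N_T-k)\Delta t}\theta\Bigr\}\quad(k<N_T),\qquad z_{N_T}:=e^{-1/(h^d\Delta t)},\qquad M_k':=1+(1-z_k)\bigl(\mathbf 1_{\{he_1\}}-\mathbf 1_{\{0\}}\bigr).
\]
Start the flow at $(M',0)$. The node $x=0$ of the last slice contributes exactly $1$ to $\KL(1|M')$, and the other nodes contribute $O(h^d)$. So $\cD(Y^\dagger,Y_h(0))\to1$.

\smallskip\noindent\textbf{Step 2: A flux that empties the node.}
Set $J_{N_T}=0$, and for $k<N_T$ let
\[
J_{k,e}:=\nu(D_eM_k')^-+\frac{h(z_{k-1}-z_k)}{\Delta t}\,\mathbf 1_{\{x=0,\ e=e_1\}}\ge0.
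\]
Put $R_k':=(M_k'-M_{k-1}')/\Delta t-\nu\Delta_hM_k'+D^*J_k$. Since $D^*((Dy)^-)=\Delta_hy$, we have $R_k'=0$ for $k<N_T$. On the last slice, $R'$ is $O(h^{-2})$ and is supported on a bounded number of nodes. Hence $\|R'\|^2\le Ch^{d+4}\le Ch^6$. Using $\Delta t\sum_{k<N_T,\,z_k<1}z_k^{-1}\le C\theta|\log h|$, we get in both cases of the proposition
\[
a':=\tfrac12\ip{|J|^2/M'}1+\tfrac12\|M'-1\|^2\le Ch^d\theta\Bigl(1+\frac h\theta+\frac\nu h\Bigr)^2|\log h|\le Ch^3|\log h|.
\]

\smallskip\noindent\textbf{Step 3: The dissipation is small.}
Here $a(Y)=G(Y,0)+\frac12\|M-1\|^2$ and $\ip{M_0}{U_1}_h=0$. Summation by parts and $J\ge0$ give
\[
\ip{M'}{A(U)}=\ip{R'}U-\ip J{DU}+\tfrac12\ip{M'}{|(DU)^+|^2}\ge\ip{R'}U-\tfrac12\ip{|J|^2/M'}1.
\]
By \eqref{eq:parts}, $\ip M{A(U)}=\ip{R(Y)}U-G(Y,0)$. Also $\ip M{M'-M}\le\frac12\|M'-1\|^2-\frac12\|M-1\|^2$. Therefore
\[
\ip{r(Y)}{M'-M}\le a'-a(Y)+\ip{R(Y)-R'}U.
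\]
It follows that $X(s):=\KL(M'|M(s))+\frac12\|U(s)\|^2+\int_0^sa(Y(s'))\,ds'$ satisfies $X(0)=0$ and $\dot X\le a'+\|R'\|\sqrt{2X}$. Hence, for $s\le s_h$,
\[
X(s)\le2a's+2\|R'\|^2s^2\le Ch^{8/3}|\log h|.
\]
By \eqref{eq:mono}, $\cI(Y)\le2a(Y)+\frac12\|DU\|^2\le2a(Y)+Ch^{-2}\|U\|^2$. Thus
\[
\cD(Y^\dagger,Y_h(0))-\cD(Y^\dagger,Y_h(s_h))=\int_0^{s_h}\cI\,ds\le C(1+s_hh^{-2})\,h^{8/3}|\log h|\longrightarrow0.
\]

\smallskip\noindent\textbf{Step 4: The lower bound on the error.}
If $M(s_h)<\frac12$ at some node, then $\Err\ge\frac14\Delta t\,h^{2d}=\frac14s_h^{-6d-24}$. Otherwise, the inequality $t-1-\log t\le|t-1|$ for $t\ge\frac12$ gives $\cD\le\sqrt{\Err}+\Err$ at time $s_h$. Then $\Err$ is bounded below by a positive constant, and the bound holds for small $h$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ACC} Y. Achdou, F. Camilli, and I. Capuzzo-Dolcetta. Mean field games: convergence of a finite difference method. \emph{SIAM J. Numer. Anal.}, 51, 2013.
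\bibitem{AC} Y. Achdou and I. Capuzzo-Dolcetta. Mean field games: numerical methods. \emph{SIAM J. Numer. Anal.}, 48, 2010.
\bibitem{AP} Y. Achdou and A. Porretta. Convergence of a finite difference scheme to weak solutions of the system of partial differential equations arising in mean field games. \emph{SIAM J. Numer. Anal.}, 54, 2016.
\bibitem{AFG} N. Almulla, R. Ferreira, and D. Gomes. Two numerical approaches to stationary mean-field games. \emph{Dyn. Games Appl.}, 7, 2017.
\bibitem{ABB} F. Alvarez, J. Bolte, and O. Brahic. Hessian Riemannian gradient flows in convex programming. \emph{SIAM J. Control Optim.}, 43, 2004.
\bibitem{ABS} U. Ayd{\i}n, T. Ba\c{s}ar, and N. Saldi. Monotone inclusion approach to weakly monotone discrete-time finite-horizon mean-field games. arXiv:2608.15079, 2026.
\bibitem{BEVZ} E. Bayraktar, I. Ekren, L. Vy, and Z. Zhang. Primal--dual Kullback--Leibler Mirror-Prox for dynamic mean field games. arXiv:2611.21837, 2026.
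\bibitem{GS} D. A. Gomes and J. Sa\'ude. Numerical methods for finite-state mean-field games satisfying a monotonicity condition. \emph{Appl. Math. Optim.}, 83, 2021.
\bibitem{GY} D. A. Gomes and X. Yang. The Hessian Riemannian flow and Newton's method for effective Hamiltonians and Mather measures. \emph{ESAIM Math. Model. Numer. Anal.}, 54, 2020.
\bibitem{GBDMO} A. Guillou, E. Boursier, A. Durmus, E. Moulines, and A. Ocello. Mirror-Prox for episodic mean-field games: linear and last-iterate convergence. arXiv:2612.31259, 2026.
\bibitem{HMC} M. Huang, R. P. Malham\'e, and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6, 2006.
\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2, 2007.
\bibitem{LP} K. Liu and L. Pfeiffer. A mesh-independent method for second-order potential mean field games. arXiv:2310.20041, 2023.
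\bibitem{LZ} Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. In \emph{International Conference on Learning Representations}, 2024.
\bibitem{NS} H. Nakamura and N. Saito. On the convergence rates of generalized conditional gradient method for fully discretized mean field games. arXiv:2602.11640, 2026.
\bibitem{Nes} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{YYZ} H. Yan, X. Yang, and J. Zhang. A globally convergent flow for time-dependent mean field games and a solver-agnostic framework for inverse problems. arXiv:2603.10336, 2026.
\bibitem{ZG} M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.
\end{thebibliography}

\end{document}
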